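\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\err}{\mathrm{err}}

\title{Superposition, Group Leverage Scores,\\ and a Kadison--Singer Theorem for Hypergraphs}
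\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if a rank $r$ hypergraph has group leverage score overestimates that are all at most $\delta\le1$, then its hyperedges can be split into two parts whose energies differ, on every vector, by an $O(\sqrt{\delta\log(r/\delta)})$ fraction of the total. The bound does not depend on the number of vertices or hyperedges. For $r\ge3$ we prove a lower bound of $\Omega(\min\{1,\sqrt{\delta\log r}\})$, which determines the optimal error up to a constant factor when $r\ge\delta^{-\Omega(1)}$. The upper bound holds for all matrix hypergraphs. It yields partitions into many disjoint spectral sparsifiers when the scores are small, and a sparsifier with $O(n\eps^{-2}\log(r/\eps))$ hyperedges for every rank $r$ matrix hypergraph in dimension $n$. These are existence results; we do not give an efficient algorithm.
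\end{abstract}

\section{Introduction}

A spectral sparsifier of a graph keeps a few edges, reweights them, and discards the rest. A stronger goal is to \emph{partition} the edges so that every part, scaled by one common factor, approximates the whole graph. This is impossible if a single edge is too important. The solution of the Kadison--Singer problem by Marcus, Spielman, and Srivastava \cite{MSS15} shows that there is no other obstruction. If every edge has leverage score at most $\delta$, then the edges can be split into two parts whose Laplacians agree up to relative error $O(\sqrt\delta)$, no matter how large the graph is.

This paper proves a theorem of this kind for hypergraphs. Consider a hypergraph $\G=(V,E,v)$ with $n$ vertices, positive weights $v$, and hyperedges of size at most $r$; repeated hyperedges are allowed. The \emph{energy} \cite{SY19} of a collection $E'\subseteq E$ is
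\begin{equation}\label{eq:energy}
f_{E'}(x)=\sum_{S\in E'}v_S\max_{a,b\in S}(x_a-x_b)^2,\qquad x\in\R^V,
\end{equation}
and we write $f_\G=f_E$. Building on \cite{KKTY21}, Jambulapati, Liu, and Sidford \cite{JLS23} measure the importance of hyperedges by \emph{group leverage score overestimates}. One distributes the weight of each hyperedge over the pairs inside it to obtain a graph, and lets $\tau_S$ be an upper bound on $v_S$ times the largest effective resistance between two vertices of $S$ (see Definition~\ref{def:over}). They, and independently Lee \cite{Lee23}, showed that sampling by such scores gives a sparsifier with $O(n\eps^{-2}\log n\log r)$ hyperedges. Independent sampling cannot avoid a dependence on $n$ in the sampling rate, even for graphs. Our main result is that the same scores control partitions with no dependence on $n$ at all.

\begin{theorem}[Hypergraph Kadison--Singer]\label{thm:main}
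Let $\G=(V,E,v)$ be a rank $r$ hypergraph with group leverage score overestimates that are all at most $\delta\in(0,1]$. Then there is a partition $E=E_1\cup E_2$ such that, for a universal constant $C$,
\[
|f_{E_1}(x)-f_{E_2}(x)|\le C\sqrt{\delta\log(r/\delta)}\cdot f_\G(x)\quad\text{for all }x\in\R^V.
\]
\end{theorem}

The factor $\sqrt{\log r}$ is necessary, even if one only asks to balance cuts.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $r\ge3$ and $\delta\in(0,1]$ there is a rank $r$ hypergraph, with unit weights and some repeated edges, that has overestimates at most $\delta$ and the following property. For every partition $E=E_1\cup E_2$, some $x\in\{0,1\}^V$ satisfies
\[
|f_{E_1}(x)-f_{E_2}(x)|>c\min\{1,\sqrt{\delta\log r}\}\cdot f_\G(x),
\]
where $c>0$ is a universal constant.
\end{theorem}

The two theorems determine the optimal error up to a constant factor when $r\ge\delta^{-\Omega(1)}$. In particular, the threshold for splitting a hypergraph with a small fixed error is $\delta=\Theta(1/\log r)$. For graphs, Theorem~\ref{thm:main} is weaker than \cite{MSS15} by a factor of order $\sqrt{\log(2/\delta)}$.

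The energy \eqref{eq:energy} is not a quadratic form, so characteristic polynomials and resolvents are not available. Our proof does not use them, nor does it use \cite{MSS15}. It has two parts. First, we show that the set of good reweightings has large Gaussian measure. The main idea is to \emph{superpose} many potential violating vectors into a single one, to which a chaining bound without a $\log n$ factor applies. Second, we turn this measure bound into a partition, using a minimax argument and the signing lemma behind the recent proofs of the Koml\'os conjecture \cite{GFL26,KL26}.

\paragraph{Paper Organization.} The rest of this section fixes notation, states our results for matrix hypergraphs, outlines the proof, and discusses related work. Section~\ref{sec:chain} proves a chaining bound with a small additive error. Section~\ref{sec:super} uses superposition to deduce the Gaussian measure bound. Section~\ref{sec:sign} constructs the partitions and sparsifiers, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

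\subsection{General Notation}

The letters $C,c$ stand for positive universal constants that may change from line to line; constants with subscripts are fixed. Logarithms are natural and $u_+=\max\{u,0\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\vec1$ for the all-ones vector, and $\vec1_i$ for the $i$th standard basis vector. Throughout, $\xi$ is a standard Gaussian vector in $\R^k$ and $\gamma$ is its law. Entropy, mutual information, relative entropy, and total variation distance are denoted by $H$, $I$, $\KL$, and $\TV$. A random vector is \emph{discrete} if it takes countably many values. A set $D\subseteq\R^k$ is \emph{down-closed} if $t\in D$ and $t'\le t$ entrywise imply $t'\in D$.

\subsection{Partitioning Matrix Hypergraphs}

We work in the matrix setting of \cite{JLS23}. A \emph{matrix hypergraph} $\G$ consists of a matrix $\mA\in\R^{m\times n}$ with rows $a_1,\dots,a_m$ and a partition of $[m]$ into hyperedges $S_1,\dots,S_k$. It has rank $r\ge2$ if every $|S_i|\le r$. For $E\subseteq[k]$ we put
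\[
g_i(x)=\max_{j\in S_i}|\ip{a_j}{x}|,\qquad f_E(x)=\sum_{i\in E}g_i(x)^2,\qquad f_\G=f_{[k]}.
\]
Thus $f_\G(x)\le\|\mA x\|^2\le rf_\G(x)$. We call $v\in\R^k_{\ge0}$ an \emph{$\eps$-sparsifier} if $|\sum_iv_ig_i^2-f_\G|\le\eps f_\G$ on all of $\R^n$.

\begin{definition}[Group Leverage Score Overestimates \cite{JLS23}]\label{def:over}
A vector $\tau\in\R^k_{\ge0}$ consists of \emph{overestimates} for $\G$ if there is $w\in\R^m_{\ge0}$ with $\sum_{j\in S_i}w_j=1$ for every $i$ such that, for $\mW=\mathrm{diag}(w)$,
\[
g_i(x)^2\le\tau_i\cdot x^\top\mA^\top\mW\mA x\quad\text{for all }i\in[k]\text{ and }x\in\R^n.
\]
\end{definition}

Equivalently, each $a_j$ with $j\in S_i$ lies in the range of $\mA^\top\mW\mA$ and satisfies $a_j^\top(\mA^\top\mW\mA)^\dagger a_j\le\tau_i$. An average is at most a maximum, so
\begin{equation}\label{eq:minorant}
x^\top\mA^\top\mW\mA x\le f_\G(x).
\end{equation}
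Every matrix hypergraph has overestimates with $\|\tau\|_1=O(n)$ \cite[Theorems 4 and 5]{JLS23}.

\begin{theorem}[Matrix Hypergraphs]\label{thm:matrix}
Let $\G$ be a rank $r$ matrix hypergraph in dimension $n$, and let $\delta\in(0,1]$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $\G$ has overestimates that are all at most $\delta$, then some $\chi\in\{\pm1\}^k$ satisfies
\[
\Big|\sum_i\chi_ig_i(x)^2\Big|\le C\sqrt{\delta\log(r/\delta)}\cdot f_\G(x)\quad\text{for all }x\in\R^n.
\]
\item[(b)] Under the same assumption, for every power of two $N$ with $1\le N\le c\eps^2/(\delta\log(r/\eps))$, there is a partition $[k]=E_1\cup\dots\cup E_N$ such that $|Nf_{E_\ell}-f_\G|\le\eps f_\G$ for all $\ell\in[N]$.
\item[(c)] With no assumption on the scores, $\G$ has an $\eps$-sparsifier with $O(n\eps^{-2}\log(r/\eps))$ nonzero entries.
\end{enumerate}
\end{theorem}

An ordinary hyperedge $S$ corresponds to the rows $\sqrt{v_S}(\vec1_a-\vec1_b)$ for pairs $a,b\in S$. There are fewer than $r^2$ of these, so part (a) implies Theorem~\ref{thm:main}. When each hyperedge is a single row, part (a) implies Weaver's conjecture \cite{Wea04} for real vectors.

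For graphs, the leverage score of an edge is the largest fraction of the energy that the edge can carry. For hypergraphs, this fraction cannot replace $\tau$ in Theorem~\ref{thm:main}. Take a star with $K\ge4$ leaves, and add $K$ copies of the hyperedge containing all $K+1$ vertices. No hyperedge ever carries more than $1/K$ of the energy. Given any signing, let $U$ be a set of at least $K/2$ leaves whose star edges have the same sign, and let $a\in U$. The cuts $U$ and $\{a\}$ have size at most $2K$, and their signed sizes differ by at least $K/2-1$. So the relative error is at least $1/16$, although $\sqrt{K^{-1}\log(rK)}\to0$.

\subsection{Overview of Superposition}

Normalize the rows so that $\|a_j\|\le1$. The main object of the paper is the closed, convex, down-closed set
\begin{equation}\label{eq:K}
\K(\eps,\Lambda)=\Big\{t\in\R^k:\sum_it_ig_i(x)^2\le\eps f_\G(x)+\Lambda\|x\|^2\text{ for all }x\in\R^n\Big\}.
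\end{equation}
We take $\Lambda\approx\eps^{-1}\log R$ with $R=\mathrm{poly}(r/\eps)$. When $n$ is large, $\xi$ is usually outside this set, because some vector $x$ that involves few hyperedges violates the inequality. We show that $\xi$ is nevertheless very close to the set. By duality, it suffices to rule out a \emph{measure} on violating vectors whose energy is spread over the hyperedges.

Given such a measure, we add up many independent samples from it with random signs. We use few enough samples that a typical hyperedge sees at most one of them above the noise created by the others. The sum then reproduces the energies of the samples, but it involves a $1/\mathrm{poly}(R)$ fraction of all hyperedges. For such vectors, chaining costs $\log R$ in place of $\log n$.

The difficulty is that the values $g_i(x)$ occupy an unbounded number of scales. Superposing each scale separately loses a factor that grows with the number of scales. Superposing all scales together creates unbounded noise. We resolve this by adding up only the part of each sample that is near its own scale. The coarser parts are summed in smaller and smaller groups, arranged in a tree, and the noise is removed by thresholding at every node. Their total effect is an offset vector of very small entropy, which the chaining bound can absorb.

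The resulting measure bound says that a Gaussian conditioned on \eqref{eq:K} has mean close to zero in \emph{most} coordinates. A partition requires a distribution with this property in \emph{every} coordinate. By the minimax principle, we may assume that we are told in advance how important each coordinate is. We then sort the hyperedges into classes of comparable importance, and give each class its own share of $\|x\|^2$.

\subsection{Related Work}

\paragraph{Hypergraph spectral sparsification.} The bound $O(n\eps^{-2}\log n\log r)$ of \cite{JLS23,Lee23} improved on \cite{SY19,BST19,KKTY21}. A recent preprint of Liu and Zhang \cite{LZ26} states the bound $O(n\eps^{-2}\log n)$ for ordinary hypergraphs. For matrix hypergraphs, \cite{JLS23} gives $O(n\eps^{-2}\log m\log r)$. This was improved in \cite{JLLS23} to $O(n\eps^{-2}\log(n/\eps)\log r)$; that paper also gives $n^{3/2}\eps^{-2}\mathrm{polylog}(n/\eps)$, which is preferable for very large $r$. Theorem~\ref{thm:matrix}(c) is smaller than all these bounds when $\log(r/\eps)=o(\log n)$. Unlike \cite{JLS23}, we do not obtain a fast algorithm.

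\paragraph{Kadison--Singer for quadratic forms.} Weaver \cite{Wea04} formulated the partition problem that was solved in \cite{MSS15}. Kathuria \cite{Kat26} treats positive semidefinite summands of small operator norm and rank $r$, with a $\sqrt{\log r}$ dependence on the rank. That result controls sums of squares within a hyperedge, but not maxima. Guo, Fang, and Lu \cite{GFL26} proved the Koml\'os conjecture by deriving signings from nearly translation-invariant distributions; we use the version of Karingula and Lovett \cite{KL26}. The idea of reaching Kadison--Singer from this signing theorem and Gaussian estimates appears in Akbas and Sra \cite{AS26}, whose estimates are for matrices.

\paragraph{Beyond quadratic forms.} The closest earlier result is due to Dai and Kosov \cite{DK26}. They split a tight frame with leverage scores at most $\delta$ so that $\sum_j|\ip{a_j}{x}|^p$ is halved for all $p\in[1,2]$, with relative error $O(\sqrt\delta\log^{3/2}(2/\delta))$. Each of their summands depends on one linear form, and their proof uses a form of \cite{MSS15} together with the local lemma. Our Section~\ref{sec:scales} uses variants of two of their devices, dilates of a fixed profile and penalized integer approximation. Reis and Rothvoss \cite{RR26} obtained linear-size $\ell_1$ sparsifiers from a volume bound for a one-sided set like \eqref{eq:K}. We are not aware of an earlier partition theorem for the energy \eqref{eq:energy} with $r\ge3$ and error independent of $n$.

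\paragraph{Chaining by information.} Section~\ref{sec:chain} chains along a filtration and bounds each step by mutual information, as in Asadi, Abbe, and Verd\'u \cite{AAV18}. Lemma~\ref{lem:refine} is a rate--distortion decomposition in the spirit of Eldan \cite{Eld20}.

\paragraph{Future work.} We do not know whether $\log(r/\delta)$ can be replaced by $\log r$, which would match Theorem~\ref{thm:lower} for all parameters. We also do not know whether our partitions can be found in polynomial time, as they can for sums of rank-one matrices \cite{EJ26}.

\section{Chaining with an Additive Error}\label{sec:chain}

In this section we bound the correlation between $\xi$ and the truncated energies of a vector that may depend on $\xi$. The bound has no $\log n$ factor, at the price of an additive term proportional to $k$. It also allows an offset $b$, which is charged only for its entropy.

\begin{theorem}\label{thm:chain}
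Let $\G$ have rank $r$ and rows of norm at most $1$. Let $\psi:\R_{\ge0}\to[0,2]$ be nondecreasing and $2$-Lipschitz, and let $T\ge\log r$ be an integer. Let $y\in\R^n$ and $b\in\R^m$ be discrete random vectors with any joint law with $\xi$, and put
\begin{equation}\label{eq:G}
G_i=\psi\Big(\max_{j\in S_i}|\ip{a_j}{y}+b_j|\Big).
\end{equation}
There is a universal constant $C_1\ge1$ such that for every fixed $E\subseteq[k]$,
\[
\E\sum_{i\in E}\xi_iG_i^2\le C_1\sqrt T\,\Big(\E\sum_{i\in E}G_i^2+e^{-T}k\Big)^{1/2}\Big(\E\|y\|^2+H(b)+e^{-T}k\Big)^{1/2}.
\]
\end{theorem}

In place of a sequence of nets, we reveal information about $y$ in stages. Each stage makes the conditional law subgaussian, and pays for the information with the variance that it explains.

\begin{lemma}\label{lem:refine}
Let $y\in\R^n$ take finitely many values and let $t>0$. There is a random variable $U$, jointly distributed with $y$ and taking finitely many values, such that $\bar y=\E[y\mid U]$ satisfies
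\[
I(y;U)\le t\,\E\|\bar y-\E y\|^2\qquad\text{and}\qquad\E\big[e^{\ip{u}{y-\bar y}}\mid U\big]\le e^{\|u\|^2/(4t)}\quad\text{for all }u\in\R^n.
\]
\end{lemma}

\begin{proof}
For a law $\pi$ on the support of $y$, with mean $\bar\pi$, let $\Theta(\pi)=-H(\pi)-t\|\bar\pi\|^2$. Write the law of $y$ as a finite mixture that minimizes the average of $\Theta$ over its components. A minimizer exists because the convex hull of the graph of $\Theta$ is compact. Let $U$ be the index of the component. Comparison with the trivial mixture gives the first inequality.

Let $\pi$ be a component of positive weight and let $\pi'\ll\pi$. For small $\alpha>0$ we can write $\pi=\alpha\pi'+(1-\alpha)\pi''$ for a law $\pi''$, and minimality gives $\Theta(\pi)\le\alpha\Theta(\pi')+(1-\alpha)\Theta(\pi'')$. Differentiating at $\alpha=0$, within the laws supported on the support of $\pi$, gives
\[
0\le\Theta(\pi')-\Theta(\pi)-\ip{\nabla\Theta(\pi)}{\pi'-\pi}=\KL(\pi'\,\|\,\pi)-t\|\bar\pi'-\bar\pi\|^2.
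\]
By the Gibbs variational principle,
\[
\log\E_\pi e^{\ip{u}{y-\bar\pi}}=\max_{\pi'\ll\pi}\big(\ip{u}{\bar\pi'-\bar\pi}-\KL(\pi'\,\|\,\pi)\big)\le\|u\|^2/(4t).\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:chain} we may assume that $y$ and $b$ take finitely many values. Indeed, replacing each of them by zero when it falls outside a large finite set does not increase $\E\|y\|^2$ or $H(b)$, and the remaining expectations converge by dominated convergence.

Let $\F_0$ be generated by $b$. For $\ell=1,\dots,T$, apply Lemma~\ref{lem:refine} with $t=4^\ell$ to the conditional law of $y$ given $\F_{\ell-1}$. Sample the resulting $U_\ell$ conditionally independently of $\xi$, given $y$ and $\F_{\ell-1}$. Let $\F_\ell$ be generated by $\F_{\ell-1}$ and $U_\ell$, and put $y_\ell=\E[y\mid\F_\ell]$.

The next lemma bounds the conditional variances at all scales together. The maximizing row of a hyperedge is the same at every scale, so we pay $T+\log r$ rather than $T\log r$.

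\begin{lemma}\label{lem:var}
For every $i$, we have $\sum_{\ell=1}^T4^\ell\,\E\,\mathrm{Var}(G_i^2\mid\F_\ell)\le C(T\,\E G_i^2+e^{-T})$.
\end{lemma}

\begin{proof}
Let $j^*=j^*(y,b)$ attain the maximum in \eqref{eq:G}. Fix $\ell$, let $y'$ be a conditionally independent copy of $y$ given $\F_\ell$, and define $G_i'$ from $y'$ and the same $b$. The assumptions on $\psi$ give $(G_i-G_i')_+\le2|\ip{a_{j^*}}{y-y'}|$. By Lemma~\ref{lem:refine}, each $\ip{a_j}{y'}$ has conditional variance at most $4^{-\ell}$. Hence
\[
\E\,\mathrm{Var}(G_i^2\mid\F_\ell)=\E(G_i^2-G_i'^2)_+^2\le16\,\E\big[G_i^2\ip{a_{j^*}}{y-y'}^2\big]\le16\,\E\big[G_i^2(\ip{a_{j^*}}{y-y_\ell}^2+4^{-\ell})\big].
\]
The sum in the statement is therefore at most $16\,\E[G_i^2(T+\max_{j\in S_i}X_j)]$, where
\[
X_j=\sum_{\ell=1}^T4^\ell\ip{a_j}{y-y_\ell}^2.
\]

Fix $j$, set $y_{T+1}=y$, and let $D_\ell=2^\ell\ip{a_j}{y_{\ell+1}-y_\ell}$. Since $2^\ell\ip{a_j}{y-y_\ell}=\sum_{h=\ell}^T2^{\ell-h}D_h$, Young's convolution inequality gives $X_j\le4\sum_\ell D_\ell^2$. Lemma~\ref{lem:refine} and Jensen's inequality give $\E[e^{uD_\ell}\mid\F_\ell]\le e^{u^2/4}$ for real $u$. Averaging over a standard Gaussian $u$ gives $\E[e^{D_\ell^2/2}\mid\F_\ell]\le\sqrt2$. Conditioning successively, we obtain $\E e^{X_j/8}\le e^T$. Thus
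\[
\E\Big(\max_{j\in S_i}X_j-24T\Big)_+\le8\sum_{j\in S_i}\E e^{X_j/8-3T}\le8re^{-2T}\le8e^{-T}.
\]
As $G_i^2\le4$, the sum is at most $16(25T\,\E G_i^2+32e^{-T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\bar\xi_\ell=\E[\xi\mid\F_\ell]$ for $\ell\le T$, and $\bar\xi_{T+1}=\xi$. A law with mean $u$ has relative entropy at least $\|u\|^2/2$ with respect to $\gamma$. The chain rule, data processing, and Lemma~\ref{lem:refine} therefore give, for $\ell\le T$,
\[
\tfrac12\E\|\bar\xi_\ell\|^2\le I(\xi;b,U_1,\dots,U_\ell)\le H(b)+\sum_{h=1}^\ell4^h\,\E\|y_h-y_{h-1}\|^2.
\]
Martingale increments are orthogonal, so $\sum_h\E\|y_h-y_{h-1}\|^2\le\E\|y\|^2$. It follows that
\begin{equation}\label{eq:info}
\sum_{\ell=1}^{T+1}4^{-\ell}\,\E\|\bar\xi_\ell\|^2\le3\big(H(b)+\E\|y\|^2\big)+e^{-T}k.
\end{equation}
Let $\phi\in\R^k$ have entries $G_i^2$ on $E$ and zero elsewhere. Put $\phi_0=0$, $\phi_\ell=\E[\phi\mid\F_\ell]$ for $1\le\ell\le T$, and $\phi_{T+1}=\phi$. We have $\E\|\phi_1\|^2\le4\,\E\sum_{i\in E}G_i^2$, and $\E\|\phi_{\ell+1}-\phi_\ell\|^2\le\E\|\phi-\phi_\ell\|^2$ for $1\le\ell\le T$. By Lemma~\ref{lem:var},
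\begin{equation}\label{eq:incr}
\sum_{\ell=1}^{T+1}4^\ell\,\E\|\phi_\ell-\phi_{\ell-1}\|^2\le CT\Big(\E\sum_{i\in E}G_i^2+e^{-T}k\Big).
\end{equation}
Finally, $\E\ip{\xi}{\phi}=\sum_{\ell=1}^{T+1}\E\ip{\bar\xi_\ell}{\phi_\ell-\phi_{\ell-1}}$. The theorem follows from \eqref{eq:info}, \eqref{eq:incr}, and Cauchy--Schwarz.
\end{proof}

\section{Gaussian Measure Bound from Superposition}\label{sec:super}

We now remove both the truncation and the additive error from Theorem~\ref{thm:chain}. The result is the following estimate for the set \eqref{eq:K}.

\begin{theorem}\label{thm:measure}
Let $\G$ have rank $r$, $k\ge1$ hyperedges, and rows of norm at most $1$. Let $\eps\in(0,1/2]$ and $R\ge\max\{r,1/\eps,\|\mA\|^2\}$. For a universal constant $C_2$,
\[
\gamma\big(\K(2\eps,\,C_2\eps^{-1}\log R)\big)\ge e^{-k/R}.
\]
\end{theorem}

Replacing $R$ by $\lceil R^C\rceil$ only affects $C_2$. So throughout this section we assume that $R$ is an integer larger than a sufficiently large universal constant. We set
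\[
q=R^{20},\qquad\theta=q^{-17},\qquad T=\lceil18\log q\rceil,\qquad\Lambda=7C_1^2T/\eps.
\]
It suffices to prove the bound for $\K(2\eps,\Lambda)$. A \emph{scale} is a number $s=q^h$ with $h\in\Z$, and sums over $s$ range over scales.

\subsection{Splitting into Scales}\label{sec:scales}

We first split the function $u^2$. Let $F(u)=u^2-2(u-1)_+^2+(u-2)_+^2$, which equals $u^2$ on $[0,1]$ and $2$ on $[2,\infty)$. Define $\psi\ge0$ by
\[
\psi(u)^2=F(u)-q^{-2}F(qu)=\begin{cases}0&0\le u\le1/q,\\2(u-1/q)^2&1/q\le u\le2/q,\\F(u)-2/q^2&u\ge2/q.\end{cases}
\]
These formulas show that $\psi$ is nondecreasing and $2$-Lipschitz, that $\psi^2\le2$, and that $0\le(\psi^2)'(u)\le2u$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_ss^2\psi(u/s)^2=u^2\quad\text{for all }u\ge0.
\end{equation}
From now on, $G_i$ is defined by \eqref{eq:G} with this $\psi$. We next split a vector into integer combinations of the rows.

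\begin{lemma}\label{lem:pieces}
For every $x\in\R^n$ there are $c_s\in\Z^m$, with $c_s=0$ for $s>\|x\|$, such that $x_s=s\mA^\top c_s$ and $z_s=\sum_{s'\ge s}x_{s'}$ satisfy
\[
\|\mA(x-z_s)\|_\infty\le s\ \text{ for all }s,\qquad\sum_ss^2\|c_s\|_1\le\|x\|^2,\qquad\sum_s\|x_s\|^2\le3\|x\|^2.
\]
\end{lemma}

\begin{proof}
For $s>\|x\|$ the first claim holds with $z_s=0$. Go through the remaining scales in decreasing order, and let $c_s$ minimize
\[
\|x-z_{qs}-s\mA^\top c\|^2+s^2\|c\|_1\quad\text{over }c\in\Z^m.
\]
Changing the $j$th entry by $\pm1$ cannot help, so $2s|\ip{a_j}{x-z_s}|\le2s^2$. This is the first claim. Let $e_s=\|x-z_{qs}\|^2-\|x-z_s\|^2$. Comparison with $c=0$ gives $s^2\|c_s\|_1\le e_s$, and $\sum_se_s\le\|x\|^2$. Finally,
\[
\|x_s\|^2=e_s-2\ip{x_s}{x-z_s}\le e_s+2s^2\|c_s\|_1\le3e_s.\qedhere
\]
\end{proof}

\subsection{Superposing a Spread Measure}

\begin{definition}[Spread Measures]
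For a finitely supported nonnegative measure $\mu$ on $\R^n$, let $\Phi_i(\mu)=\int g_i(x)^2\,d\mu$ and $M(\mu)=\int\|x\|^2\,d\mu$. We call $\mu$ \emph{spread} if $\|\Phi(\mu)\|^2\le k$ and $M(\mu)\le k$.
\end{definition}

The following lemma is the main step of the paper. It reproduces the energies of a spread measure by one random pair of the kind allowed in Theorem~\ref{thm:chain}.

\begin{lemma}[Superposition]\label{lem:super}
To every spread measure $\mu$ one can assign a set $J(\mu)\subseteq[k]$ of size at most $2k/q$, with $J(0)=\emptyset$, and discrete random vectors $y\in\R^n$ and $b\in\R^m$, so that the following hold.
\begin{enumerate}
\item[(i)] $\E\|y\|^2\le27\theta M(\mu)$.
\item[(ii)] $H(b)\le\theta k/q$. This remains true if $\mu$ is itself drawn at random from a finite family of spread measures.
\item[(iii)] $|\E G_i^2-\theta\Phi_i(\mu)|\le C\theta(\Phi_i(\mu)+1)/q$ for every $i\notin J(\mu)$.
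\end{enumerate}
\end{lemma}

We describe the construction first. Apply Lemma~\ref{lem:pieces} to each $x$ in the support of $\mu$. Let $\nu$ be the finite measure that gives mass $s^2\mu(\{x\})$ to each pair $(x,s)$ with $s\le q^2\|x\|$. Larger scales contribute nothing to \eqref{eq:tele} at $u=g_i(x)$, so
\begin{equation}\label{eq:nu}
\int\psi(g_i(x)/s)^2\,d\nu=\Phi_i(\mu).
\end{equation}
To a pair $(x,s)$ we attach the vectors
\[
z^{(0)}=z_{s/q^2}/s,\qquad z^{(d)}=z_{q^ds}/s\quad(d\ge1),\qquad y^{(d)}=z^{(d)}-z^{(d+1)}\quad(d\ge0).
\]
Thus $y^{(0)}=(x_{s/q^2}+x_{s/q}+x_s)/s$, and $y^{(d)}=q^d\mA^\top c_{q^ds}$ for $d\ge1$. Lemma~\ref{lem:pieces} gives
\begin{equation}\label{eq:budgets}
\int\|y^{(d)}\|^2\,d\nu\le27M(\mu)\quad(d\ge0),\qquad\int\|c_{q^ds}\|_1\,d\nu\le q^{-2d}k\quad(d\ge1).
\end{equation}

Sample a Poisson process with intensity $\theta\nu$, and call its finitely many points \emph{copies}. Each copy receives an independent uniform sign, which multiplies all its vectors $z^{(d)}$ and $y^{(d)}$. It also receives an independent uniform infinite path from the root of the $q^9$-ary tree. A copy is \emph{at} a node if its path contains that node. The copies at a node of depth $d$ form a Poisson process with intensity $\theta q^{-9d}\nu$.

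Set $\beta_d=q^{-d-2}$. For a node $\omega$ of depth $d$, let $Y_\omega$ be the sum of $y^{(d)}$ over the copies at $\omega$. Define vectors in $\R^m$ from the bottom up by
\begin{equation}\label{eq:decode}
u_\omega=\mA Y_\omega+\sum_{\omega'\text{ child of }\omega}\hat u_{\omega'},\qquad(\hat u_\omega)_j=\begin{cases}(u_\omega)_j&\text{if }|(u_\omega)_j|>6\beta_d,\\0&\text{otherwise.}\end{cases}
\end{equation}
The recursion starts from $u_\omega=0$ whenever $Y$ vanishes on the whole subtree of $\omega$, which is the case for all but finitely many nodes. The output is
\[
y=Y_{\mathrm{root}},\qquad b=\sum_{\omega\text{ of depth }1}\hat u_\omega,\qquad\text{so that}\qquad\mA y+b=u_{\mathrm{root}}.
\]

To analyze this, fix a hyperedge $i$. A pair is \emph{$d$-large} if $g_i(z^{(d)})>\beta_d$. It is \emph{$d$-visible} if it is $d$-large or $(d+1)$-large. Define the load
\[
L_{i,d}=\nu(\{d\text{-visible pairs}\})+\beta_d^{-2}\sum_{j\in S_i}\int\ip{a_j}{y^{(d)}}^2\,d\nu,
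\]
and let $J(\mu)$ be the set of $i$ such that $L_{i,d}>q^{4d+8}$ for some $d\ge0$.

\begin{lemma}\label{lem:load}
We have $|J(\mu)|\le2k/q$.
\end{lemma}

\begin{proof}
Suppose that $(x,s)$ is $d$-large for $i$, and let $s_0=\beta_ds/q$. We can write
\[
sz^{(d)}=x-(x-z_{s_0})-\sum_{s'\in W(s)}x_{s'},
\]
where $W(s)$ consists of at most $2d+3$ consecutive scales starting at $s_0$. Since $g_i(x-z_{s_0})\le s_0\le\beta_ds/2$, either $g_i(x)\ge\beta_ds/4$ or $\sum_{s'\in W(s)}g_i(x_{s'})\ge\beta_ds/4$.

For fixed $x$, the scales of the first kind have $\sum s^2\le32\beta_d^{-2}g_i(x)^2$. A scale of the second kind satisfies $s^2\le16\beta_d^{-2}(2d+3)\sum_{s'\in W(s)}g_i(x_{s'})^2$, and each $s'$ lies in at most $2d+3$ of the sets $W(s)$. Sum over $s$ and $i$, and use $f_\G\le R\|\cdot\|^2$, Lemma~\ref{lem:pieces}, and $M(\mu)\le k$. This gives
\[
\sum_i\nu(\{\text{pairs that are $d$-large for $i$}\})\le C(d+1)^2\beta_d^{-2}Rk.
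\]
By \eqref{eq:budgets}, the second terms of the loads sum to at most $27\beta_d^{-2}Rk$. Hence
\[
\sum_iL_{i,d}\le C(d+1)^2Rq^{2d+6}k\le q^{3d+7}k.
\]
Markov's inequality gives $|J(\mu)|\le\sum_{d\ge0}q^{-d-1}k\le2k/q$.
\end{proof}

Call hyperedge $i$ \emph{clean} if the following hold for every $d\ge0$ and every node $\omega$ of depth $d$.
\begin{enumerate}
\item[(C1)] At most one copy at $\omega$ is $d$-visible.
\item[(C2)] For each $j\in S_i$, the sum of $\ip{a_j}{y^{(d)}}$ over the copies at $\omega$ that are not $d$-visible has absolute value at most $4\beta_d$.
\end{enumerate}

\begin{lemma}\label{lem:clean}
If $i\notin J(\mu)$, then $i$ is clean with probability at least $1-2\theta/q$.
\end{lemma}

\begin{proof}
Fix a node of depth $d$, and let $p_d=\theta q^{-9d}q^{4d+8}=q^{-5d-9}$. The number of $d$-visible copies there is Poisson with mean at most $p_d$. So (C1) fails with probability at most $p_d^2/2$.

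The sum in (C2) is a compound Poisson variable with symmetric jumps of size at most $\beta_d+\beta_{d+1}\le2\beta_d$. Its variance $\sigma_j^2$ satisfies $\sum_{j\in S_i}\sigma_j^2\le\beta_d^2p_d$. For such a variable $X$, with jumps bounded by $\kappa$ and variance $\sigma^2$, Bennett's inequality gives $\Pr[|X|\ge u]\le2(e\sigma^2/(u\kappa))^{u/\kappa}$. Taking $\kappa=2\beta_d$ and $u=4\beta_d$ shows that (C2) fails with probability at most
\[
\sum_{j\in S_i}2\Big(\frac{e\sigma_j^2}{8\beta_d^2}\Big)^2\le p_d^2/2.
\]
The total failure probability over all nodes is at most $\sum_dq^{9d}p_d^2\le2q^{-18}=2\theta/q$.
\end{proof}

\begin{lemma}\label{lem:decode}
Suppose that $i$ is clean. For a node $\omega$ of depth $d$, let $Z_\omega$ be the vector $z^{(d)}$ of the $d$-visible copy at $\omega$, or zero if there is none. Then $|(u_\omega)_j-\ip{a_j}{Z_\omega}|\le5\beta_d$ for all $j\in S_i$.
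\end{lemma}

\begin{proof}
All estimates below are entrywise on $S_i$. We use downward induction on $d$. At sufficiently large depth all the vectors involved vanish.

Assume the claim for each child $\omega'$ of $\omega$. If no copy at $\omega'$ is $(d+1)$-large, then $|u_{\omega'}|\le6\beta_{d+1}$, so $\hat u_{\omega'}=0$. Otherwise that copy is the $(d+1)$-visible copy at $\omega'$, and $\hat u_{\omega'}$ is within $11\beta_{d+1}$ of its vector $\mA z^{(d+1)}$.

A $(d+1)$-large copy at $\omega$ is $d$-visible, so by (C1) at most one child is of the second kind. If $\omega$ has no $d$-visible copy, then $\sum_{\omega'}\hat u_{\omega'}=0$, and the claim follows from (C2). If it has one, then $\sum_{\omega'}\hat u_{\omega'}$ is within $11\beta_{d+1}$ of that copy's $\mA z^{(d+1)}$, whether or not the copy is $(d+1)$-large. By (C2), $\mA Y_\omega$ is within $4\beta_d$ of its $\mA y^{(d)}$. The claim follows since $y^{(d)}+z^{(d+1)}=Z_\omega$ and $11\beta_{d+1}\le\beta_d$.
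\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
The bound on $|J(\mu)|$ is Lemma~\ref{lem:load}. The random signs give $\E\|y\|^2=\theta\int\|y^{(0)}\|^2d\nu$, so (i) follows from \eqref{eq:budgets}.

For (ii), consider a node $\omega$ of depth $d\ge1$. We have $Y_\omega=q^d\mA^\top c_\omega$, where $c_\omega\in\Z^m$ is the signed sum of the vectors $c_{q^ds}$ of the copies at $\omega$. By \eqref{eq:decode}, $b$ is a function of these integer vectors, and the function does not depend on $\mu$. Let $c^{(d)}$ be the concatenation of the $c_\omega$ at depth $d$. It has $mq^{9d}\le kq^{9d+1}$ entries, and $\E\|c^{(d)}\|_1\le\theta kq^{-2d}$ by \eqref{eq:budgets}. Both bounds also hold when $\mu$ is random.

For any random $c\in\Z^N$ and $\alpha\in(0,1/2]$, comparison with the law proportional to $\alpha^{\|c\|_1}$ gives $H(c)\le\log(1/\alpha)\,\E\|c\|_1+4\alpha N$. Taking $\alpha=q^{-10d-19}$ at depth $d$, we get
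\[
H(b)\le\sum_{d\ge1}H(c^{(d)})\le\theta k\sum_{d\ge1}\big((10d+19)q^{-2d}\log q+4q^{-d-1}\big)\le\theta k/q.
\]

For (iii), fix $i\notin J(\mu)$. Call $h=g_i(x)/s$ the \emph{height} of a copy, and let $X$ be the sum of $\psi(h)^2$ over all copies. By \eqref{eq:nu}, $\E X=\theta\Phi_i(\mu)$. By Lemma~\ref{lem:pieces}, $|h-g_i(z^{(0)})|\le q^{-2}$. So a copy that is not $0$-visible has $h\le2q^{-2}$ and contributes nothing to $X$.

Suppose that $i$ is clean, and apply Lemma~\ref{lem:decode} at the root. If no copy is $0$-visible, then $G_i^2=X=0$. Otherwise, let $h$ be the height of the $0$-visible copy. Then $X=\psi(h)^2$ and $G_i=\psi(h')$ with $|h'-h|\le6q^{-2}$. Both vanish if $h<1/(2q)$. If $h\ge1/(2q)$, then $h'\le2h$, and so $|G_i^2-X|\le24hq^{-2}$. Summing this bound over all copies with $h\ge1/(2q)$ gives
\[
\E\big[|G_i^2-X|;\ i\text{ clean}\big]\le24\theta q^{-2}\int\sum_{s\le2qg_i(x)}s\,g_i(x)\,d\mu\le96\,\theta\Phi_i(\mu)/q.
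\]

Finally, let $N$ be the number of $0$-visible copies, which is Poisson with mean at most $q^{-9}$. We always have $G_i^2\le2$ and $X\le2N\le2+2N(N-1)$. By Lemma~\ref{lem:clean},
\[
\E\big[|G_i^2-X|;\ i\text{ not clean}\big]\le4\theta/q+2q^{-18}=6\theta/q.\qedhere
\]
\end{proof}

\subsection{Bounding the Gaussian Measure}

We can now show that no spread measure violates \eqref{eq:K} by much. Define
\[
\Xi(\xi)=\sup_{\mu\text{ spread}}\Big(\sum_{i\in[k]}(\xi_i-\eps)\Phi_i(\mu)-\Lambda M(\mu)\Big)\ge0.
\]

\begin{lemma}\label{lem:xi}
We have $\E\,\Xi(\xi)\le k/R^9$.
\end{lemma}

\begin{proof}
Fix $J\subseteq[k]$ with $|J|\le2k/q$. Define $\Xi_J$ like $\Xi$, but sum only over $i\notin J$ and allow only measures with $J(\mu)\subseteq J$. We first show that $\E\,\Xi_J\le C\Lambda k/q$.

The objective depends only on $(\Phi(\mu),M(\mu))\in\R^{k+1}$. By separability and monotone convergence, it suffices to consider the maximum over a finite family of measures containing $0$. Let $\mu=\mu(\xi)$ be the first maximizer in this family. Given $\xi$, sample $(y,b)$ from Lemma~\ref{lem:super}. Apply Theorem~\ref{thm:chain} to $E=[k]\setminus J$, using $e^{-T}\le\theta/q$ and $C_1\sqrt{TXY}\le\eps X+\Lambda Y/28$. By parts (i) and (ii) of Lemma~\ref{lem:super},
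\[
\E\sum_{i\notin J}(\xi_i-\eps)G_i^2\le\frac{\eps\theta k}q+\frac\Lambda{28}\Big(27\theta\,\E M(\mu)+\frac{2\theta k}q\Big)\le\theta\Lambda\,\E M(\mu)+\frac{\theta\Lambda k}q.
\]
Now apply part (iii) conditionally on $\xi$. Replacing $G_i^2$ by $\theta\Phi_i(\mu)$ changes the left side by at most
\[
\frac{C\theta}q\,\E\sum_i|\xi_i-\eps|(\Phi_i(\mu)+1)\le\frac{C\theta k}q,
\]
where we used $\|\Phi(\mu)\|\le\sqrt k$. Dividing by $\theta$ gives $\E\,\Xi_J\le C\Lambda k/q$.

Next, $\Xi(\xi)\le\max_J(\Xi_J(\xi)+\sqrt k\,\|\xi_J\|)$, where $\xi_J$ is the restriction of $\xi$ to $J$. Each function in this maximum is $2\sqrt k$-Lipschitz, and has mean at most $C\Lambda k/q+k\sqrt{2/q}$. There are at most $(eq)^{2k/q}$ sets $J$. Gaussian concentration therefore gives
\[
\E\,\Xi\le C\Lambda k/q+Ck\sqrt{(\log q)/q}.
\]
This is at most $k/R^9$, because $\Lambda\le CR\log R$ and $q=R^{20}$.
\end{proof}

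\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Let $t$ be the point of $\K(\eps,\Lambda)$ nearest to $\xi$, and let $\Delta=\xi-t$. We claim that $\Delta\ge0$ entrywise and that
\begin{equation}\label{eq:dist}
\|\Delta\|\le\Xi(\xi)\max\{\sqrt k,\|\xi\|\}/k.
\end{equation}
Assume $\Delta\ne0$. The set $\K(\eps,\Lambda)$ contains $0$ in its interior, and it is the polar of the compact set of vectors $(g_i(x)^2)_{i\in[k]}/(\eps f_\G(x)+\Lambda)$ with $\|x\|=1$. The point $t$ maximizes $\ip{\cdot}{\Delta}$ on $\K(\eps,\Lambda)$, so $\ip t\Delta>0$. By the bipolar theorem, $\Delta/\ip t\Delta$ is a finite convex combination of these vectors and $0$. Thus there is a finitely supported $\mu$ with
\[
\Phi(\mu)=\Delta,\qquad\eps\sum_i\Phi_i(\mu)+\Lambda M(\mu)\le\ip t\Delta=\ip\xi\Delta-\|\Delta\|^2.
\]
In particular $\Delta\ge0$ and $M(\mu)\le\|\xi\|\|\Delta\|$, and the objective in the definition of $\Xi$ is at least $\|\Delta\|^2$ at $\mu$. Multiplying $\mu$ by $k/(\|\Delta\|\max\{\sqrt k,\|\xi\|\})$ makes it spread. This proves \eqref{eq:dist}.

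By Lemma~\ref{lem:xi} and Markov's inequality, with probability at least $1-2/R^2$ we have $\Xi\le k/R^7$ and $\|\xi\|\le R\sqrt k$. On this event $\|\Delta\|\le\sqrt k/R^6$. Round each entry of $\Delta$ down to a multiple of $\eps$, obtaining $\Delta'$. Then $\xi-\Delta'\le t+\eps\vec1$, so $\xi\in\K(2\eps,\Lambda)+\Delta'$.

The vector $\Delta'/\eps$ has nonnegative integer entries, so their sum is at most $\|\Delta'/\eps\|^2\le\alpha k$ for $\alpha=R^{-10}$. The number of such vectors is at most $\alpha^{-\alpha k}(1-\alpha)^{-k}\le e^{k/R^2}$. Hence some fixed $\Delta'$ with $\|\Delta'\|^2\le k/R^{12}$ satisfies
\[
\gamma(\K(2\eps,\Lambda)+\Delta')\ge(1-2/R^2)e^{-k/R^2}\ge e^{-4k/R^2}.
\]
For any measurable $D$, Cauchy--Schwarz gives $\gamma(D+\Delta')^2\le e^{\|\Delta'\|^2}\gamma(D)$. We conclude that $\gamma(\K(2\eps,\Lambda))\ge e^{-9k/R^2}\ge e^{-k/R}$.
\end{proof}

\section{Partitions from Gaussian Measure}\label{sec:sign}

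In this section we prove the following signing theorem and deduce Theorem~\ref{thm:matrix} from it.

\begin{theorem}\label{thm:sign}
Let $\G$ have rank $r$ and rows of norm at most $1$, and let $\eps\in(0,1/2]$. There is $\chi\in\{\pm1\}^k$ such that
\[
\Big|\sum_i\chi_ig_i(x)^2\Big|\le C\big(\eps f_\G(x)+\eps^{-1}\log(r/\eps)\|x\|^2\big)\quad\text{for all }x\in\R^n.
\]
\end{theorem}

We will change the norm several times. Suppose that $Q$ is a positive semidefinite quadratic form with $\ip{a_j}x^2\le Q(x)$ for all $j$ and $x$. Then the rows vanish on the kernel of $Q$. After passing to the quotient and changing variables, we may take $Q(x)=\|x\|^2$ and $\|a_j\|\le1$. We call this \emph{working in the form $Q$}.

The signs come from the following result, which simplifies an argument of \cite{GFL26}. Here $P+u$ is the translate of a distribution $P$ by a vector $u$.

\begin{theorem}[Lemma 1.4 of \cite{KL26}]\label{thm:kl}
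Let $u_1,\dots,u_k\in\R^d$, and let $P$ be a finitely supported probability distribution on $\R^d$ with mean $\bar p$. If $\TV(P,P+6u_i)\le1/3$ for every $i$, then for some $\chi\in\{\pm1\}^k$ the point $\bar p+\sum_i\chi_iu_i$ lies in the convex hull of the support of $P$.
\end{theorem}

\subsection{Drift of Conditioned Gaussians}

For a closed down-closed set $D\subseteq\R^k$ with $\gamma(D)>0$, let $\gamma_D$ be $\gamma$ conditioned on $D$. Define the \emph{drift} of $D$ as $\dr(D)=-\E[\xi\mid\xi\in D]$. It controls both the mean and the total variation distances in Theorem~\ref{thm:kl}.

\begin{lemma}\label{lem:tv}
For every $i$ and $u\ge0$, we have $\dr_i(D)\ge0$ and $\TV(\gamma_D,\gamma_D+u\vec1_i)\le u(1+\dr_i(D))$.
\end{lemma}

\begin{proof}
Given the other coordinates, the $i$th coordinate is a standard Gaussian conditioned to be at most some $a\in(-\infty,\infty]$. Its mean is $-p(a)\le0$, where $p$ is its density and $p(\infty)=0$. The maximum of $p$ is $p(a)$ if $a\le0$, and is less than $1$ otherwise. A unimodal density is within total variation distance $u\max p$ of its translate by $u$. Averaging over the other coordinates proves the lemma.
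\end{proof}

\begin{lemma}\label{lem:drift}
Under the assumptions of Theorem~\ref{thm:measure}, $\|\dr(\K(3\eps,C_2\eps^{-1}\log R))\|_1\le k/(\eps R)$.
\end{lemma}

\begin{proof}
Let $D_u=\K(2\eps+u,C_2\eps^{-1}\log R)=D_0+u\vec1$ and $h(u)=\log\gamma(D_u)$. Differentiating the Gaussian density gives $h'(u)=\sum_i\dr_i(D_u)$. The function $h$ is concave by Pr\'ekopa's theorem. We have $h(\eps)\le0$, and $h(0)\ge-k/R$ by Theorem~\ref{thm:measure}. So $h'(\eps)\le(h(\eps)-h(0))/\eps\le k/(\eps R)$.
\end{proof}

Lemma~\ref{lem:drift} bounds the average drift. We next bound an arbitrary weighted average, allowing the set to depend on the weights. Until the end of the proof of Theorem~\ref{thm:sign}, put
\[
B=(r/\eps)^3,\qquad R=8Br/\eps,\qquad\Lambda=C_2\eps^{-1}\log(R^3),\qquad\K^*=\K(3\eps,12\Lambda).
\]

\begin{lemma}\label{lem:weights}
Suppose that $\|a_j\|\le1$ for all $j$ and $\|\mA\|^2\le B$. For every $\lambda\in\R^k_{>0}$ there is a closed down-closed $D\subseteq\K^*$ with $\gamma(D)>0$ and $\ip\lambda{\dr(D)}\le\eps\|\lambda\|_1$.
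\end{lemma}

\begin{proof}
Scale $\lambda$ so that its largest entry is $1$. For $\ell\ge0$ let $E_\ell=\{i:R^{-\ell-1}<\lambda_i\le R^{-\ell}\}$, and let $\mA_\ell$ consist of the rows of these hyperedges. Let $\mP_\ell$ be the orthogonal projection onto the span of the rows of $\mA_0,\dots,\mA_\ell$, with $\mP_{-1}=\mP_{-2}=0$. Define
\[
Q_\ell(x)=\|(\mP_\ell-\mP_{\ell-2})x\|^2+B^{-1}\|\mA_\ell x\|^2.
\]
The spans are nested, so $\sum_\ell Q_\ell(x)\le3\|x\|^2$.

For a row $j$ of $\mA_\ell$, let $\sigma_j$ be the ordinary leverage score of row $j$ in the matrix $\mA_\ell\mP_{\ell-2}$. Since $\mA_\ell=\mA_\ell\mP_\ell$,
\[
\ip{a_j}{\mP_{\ell-2}x}^2\le\sigma_j\|\mA_\ell x-\mA_\ell(\mP_\ell-\mP_{\ell-2})x\|^2\le2B\sigma_jQ_\ell(x).
\]
Call $i\in E_\ell$ \emph{good} if $\sigma_j\le1/(2B)$ for all $j\in S_i$, and \emph{bad} otherwise. The rows of a good hyperedge satisfy
\[
|\ip{a_j}x|\le\|(\mP_\ell-\mP_{\ell-2})x\|+|\ip{a_j}{\mP_{\ell-2}x}|\le2\sqrt{Q_\ell(x)}.
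\]
The scores $\sigma_j$ sum to at most the rank of $\mP_{\ell-2}$. So $E_\ell$ has at most $2Br\sum_{h\le\ell-2}|E_h|$ bad hyperedges, and
\begin{equation}\label{eq:bad}
\sum_{i\text{ bad}}\lambda_i\le2Br\sum_h|E_h|\sum_{\ell\ge h+2}R^{-\ell}\le\frac{4Br}R\sum_h|E_h|R^{-h-1}\le\frac\eps2\|\lambda\|_1.
\end{equation}

Let $E_\ell'$ be the set of good hyperedges in $E_\ell$. If it is nonempty, apply Lemma~\ref{lem:drift} to it with parameter $R^3$, working in the form $4Q_\ell$. This is allowed because $\|\mA_\ell x\|^2\le BQ_\ell(x)$. It shows that
\[
D_\ell=\Big\{t\in\R^{E_\ell'}:\sum_{i\in E_\ell'}t_ig_i^2\le3\eps f_{E_\ell'}+4\Lambda Q_\ell\text{ on }\R^n\Big\}
\]
has $\|\dr(D_\ell)\|_1\le|E_\ell|/(\eps R^3)$. Let $D$ be the product of the sets $D_\ell$ and of one half-line $(-\infty,0]$ for each bad hyperedge. Summing the defining inequalities gives $D\subseteq\K^*$.

The measure $\gamma_D$ is a product measure. A bad coordinate has drift less than $1$, so by \eqref{eq:bad} the bad coordinates contribute at most $\eps\|\lambda\|_1/2$ to $\ip\lambda{\dr(D)}$. The good ones contribute at most
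\[
\sum_\ell\frac{R^{-\ell}|E_\ell|}{\eps R^3}\le\frac{\|\lambda\|_1}{\eps R^2}\le\frac\eps2\|\lambda\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Work in the form $\|x\|^2+B^{-1}\|\mA x\|^2$, so that $\|\mA\|^2\le B$. This changes only the constant in the conclusion, because
\[
\eps^{-1}\log(r/\eps)\,B^{-1}\|\mA x\|^2\le(\eps/r)^2\log(r/\eps)f_\G(x)\le\eps f_\G(x).
\]

Consider the convex hull of the vectors $\dr(D)$, over all closed down-closed $D\subseteq\K^*$ of positive measure. It contains a vector whose entries are all less than $2\eps$. Otherwise, separating it from the set of such vectors gives a nonzero $\lambda\ge0$ with $\ip\lambda{\dr(D)}\ge2\eps\|\lambda\|_1$ for every $D$. Since drifts are nonnegative, this contradicts Lemma~\ref{lem:weights} applied to $\lambda+\eta\vec1$ with small $\eta>0$.

So some finite mixture $P_0$ of the measures $\gamma_D$ is supported on $\K^*$ and has mean in $[-2\eps,0]^k$. By Lemma~\ref{lem:tv} and convexity, $\TV(P_0,P_0+\vec1_i/16)\le1/8$ for every $i$. To obtain a two-sided bound we use two copies, as in \cite{MSS15}. Let $P=P_0\otimes P_0$ and $u_i=(\vec1_i,-\vec1_i)/96\in\R^{2k}$. Then $\TV(P,P+6u_i)\le1/4$.

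Round every coordinate down to the grid $N^{-1}\Z$, where $N\ge1/\eps$ is a multiple of $16$. This keeps the support in $\K^*\times\K^*$ and lowers each coordinate of the mean by at most $\eps$. It commutes with translation by $6u_i$, so it does not increase the total variation distances. Then condition on a sufficiently large box. The result is finitely supported, has total variation distances at most $1/3$, and has mean at least $-4\eps$ in every coordinate.

The set $\K^*$ is convex and down-closed. Theorem~\ref{thm:kl} therefore gives signs such that $\chi/96-4\eps\vec1$ and $-\chi/96-4\eps\vec1$ both lie in $\K^*$. That is,
\[
\Big|\sum_i\chi_ig_i(x)^2\Big|\le96\big(7\eps f_\G(x)+12\Lambda\|x\|^2\big).
\]
Since $\Lambda\le C\eps^{-1}\log(r/\eps)$, the theorem follows.
\end{proof}

\subsection{Constructing Partitions and Sparsifiers}

Write $\err(\delta)=\sqrt{\delta\log(r/\delta)}$. The following consequence of Theorem~\ref{thm:sign} can be applied repeatedly without recomputing the overestimates.

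\begin{lemma}\label{lem:step}
Let $\tau$ be overestimates for $\G$, and let $\delta\in(0,1]$. Suppose that $v\in\R^k_{\ge0}$ satisfies $v_i\tau_i\le\delta$ for all $i$ and $\sum_iv_ig_i^2\le2f_\G$. Then there are signs with $|\sum_i\chi_iv_ig_i^2|\le C_3\,\err(\delta)f_\G$, for a universal constant $C_3$.
\end{lemma}

\begin{proof}
Let $\eta=\err(\delta)$. If $\eta>1/2$, any signs work. Otherwise, multiply the rows of $S_i$ by $\sqrt{v_i}$ and work in the form $Q(x)=\delta\,x^\top\mA^\top\mW\mA x$. This is allowed by Definition~\ref{def:over}, and $Q\le\delta f_\G$ by \eqref{eq:minorant}. Theorem~\ref{thm:sign} with parameter $\eta$ gives the bound $C(2\eta+\eta^{-1}\delta\log(r/\eta))f_\G$. Since $\eta\ge\delta/2$, we have $\log(r/\eta)\le2\log(r/\delta)$, so the bound is at most $4C\eta f_\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Part (a) is Lemma~\ref{lem:step} with $v=\vec1$. For the other parts, let $\delta_0=c\eps^2/\log(r/\eps)$ and $\delta_h=2^{-h}\delta_0$. We have $\err(\delta_h)\le\sqrt{(h+1)2^{-h}}\,\err(\delta_0)$, so for small enough $c$,
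\begin{equation}\label{eq:sum}
C_3\sum_{h\ge0}\err(\delta_h)\le\eps.
\end{equation}

For (b), write $N=2^L$ with $N\delta\le\delta_0$. Start from the single part $[k]$. In round $\ell=0,\dots,L-1$, split each current part $E$ by applying Lemma~\ref{lem:step}, with parameter $\delta_{L-\ell}$, to $2^\ell$ times the indicator vector of $E$. Each new part $E'$ satisfies
\[
|2^{\ell+1}f_{E'}-2^\ell f_E|\le C_3\,\err(\delta_{L-\ell})f_\G.
\]
By \eqref{eq:sum}, the accumulated error never exceeds $\eps f_\G$. This also verifies the hypothesis $2^\ell f_E\le2f_\G$ in each round.

For (c), discard the hyperedges with $g_i\equiv0$, and take overestimates $\tau>0$ with $\|\tau\|_1=O(n)$. Start from $v=\vec1$, and choose $L\ge0$ so that every $\tau_i>\delta_L/2$. For $h=L,L-1,\dots,0$, apply Lemma~\ref{lem:step} with parameter $\delta_h$ to the restriction of $v$ to $\{i:0<v_i\tau_i\le\delta_h\}$. Double the weights in the sign class with the smaller value of $\sum v_i\tau_i$, and set the weights in the other class to zero.

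Round $h$ changes $\sum_iv_ig_i^2$ by at most $C_3\,\err(\delta_h)f_\G$. By \eqref{eq:sum}, $v$ remains an $\eps$-sparsifier, so the lemma applies in each round. The sum $\sum_iv_i\tau_i$ never increases, and by induction every nonzero $v_i\tau_i$ exceeds $\delta_h$ after round $h$. At the end there are at most $\|\tau\|_1/\delta_0=O(n\eps^{-2}\log(r/\eps))$ nonzero weights.
\end{proof}

\section{Lower Bound from Grids}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The example is explicit, and we find an unbalanced cut by sampling vertices with a bias that depends on the given partition.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lceil2/\delta\rceil$ and $d=r-2$. Consider the grid $[K]^{d+1}$, with $N=K^{d+1}$ points and directions $0,1,\dots,d$. The vertices of the hypergraph are a root $o$ and all axis-parallel lines, of which there are $N/K$ in each direction. For each point $p$ there is a hyperedge consisting of $o$ and the $d+1$ lines through $p$. For each line $\ell$ there are also $K$ copies of the edge $\{o,\ell\}$. Because of these edges, every choice of $w$ in Definition~\ref{def:over} has $x^\top\mA^\top\mW\mA x\ge K\sum_\ell(x_\ell-x_o)^2$. So the values $2/K\le\delta$ are overestimates.

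Fix a signing, and let $\chi_p$ be the sign of the hyperedge of $p$. For a set $U$ of lines, let $D(U)$ be the sum of the signs of the hyperedges that meet $U$. These are exactly the hyperedges cut by $U$, and there are at most $N+K|U|$ of them. Let $\eps$ be the largest ratio of $|D(U)|$ to the size of the cut, over nonempty $U$. We show that $\eps\ge e^{-8}\kappa/12$, where $\kappa=\min\{1,\sqrt{(\log r)/K}\}$. This proves the theorem, since $K\le3/\delta$.

Give the lines in direction $0$ independent uniform signs, splitting them into $U^+$ and $U^-$. Let $\eta_p$ be $\chi_p$ times the sign of the line in direction $0$ through $p$. For a line $\ell$ in any other direction, let $L_\ell=\prod_{p\in\ell}(1+\kappa\eta_p)$. Its factors are independent, so $\E L_\ell=1$. Given the signs, put each such line in a set $U$ independently with probability $1-e^{-L_\ell/d}$. Then $\E|U|\le N/K$. Say that $p$ is \emph{hit} if it lies on a line of $U$. We have
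\begin{equation}\label{eq:four}
D(U^+)-D(U^+\cup U)-D(U^-)+D(U^-\cup U)=\sum_{p\text{ hit}}\eta_p,
\end{equation}
since the edges $\{o,\ell\}$ cancel, and the hyperedge of $p$ contributes $\eta_p$ if $p$ is hit and zero otherwise. Each of the four cuts has expected size at most $3N$. So the expectation of \eqref{eq:four} is at most $12\eps N$.

Now fix $p$ and condition on $\eta_p$. The lines through $p$ in directions $1,\dots,d$ depend on disjoint sets of the remaining random signs. Hence $p$ is not hit with probability $h(1+\kappa\eta_p)^d$, where $h(u)=\E e^{-uL/d}$ and $L$ is a product of $K-1$ independent uniform factors $1\pm\kappa$. We have $\E L=1$ and $\E L^2\le e^{\kappa^2K}\le r\le3d$. For $u\in[0,2]$, two applications of Jensen's inequality give
\[
-(h^d)'(u)=h(u)^{d-1}\,\E\big[Le^{-uL/d}\big]\ge e^{-u}\cdot e^{-u\,\E L^2/d}\ge e^{-8}.
\]
The expected contribution of $p$ to \eqref{eq:four} is therefore $\frac12\big(h(1-\kappa)^d-h(1+\kappa)^d\big)\ge e^{-8}\kappa$. Summing over $p$ gives $e^{-8}\kappa N\le12\eps N$.
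\end{proof}

\end{document}
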